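# Near-Optimal Truthful Spectrum Sharing With Perfect Operation-Time Privacy Under Planar Path Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—The PriDSS auction of Dong, Gong, Ma and Guo hides the operation time of primary users, but its welfare guarantee never exceeds the largest single bid. We obtain near-optimal welfare when the gains follow a path-loss law in the plane, such as the two-ray model. For every fixed γ > 0, our auction is deterministic and truthful, runs in polynomial time, reveals nothing about operation time, and never exceeds an interference threshold. Its welfare is at least 1 − γ times that of every ε-differentially private mechanism that always protects the active primary users, for every finite ε. The numbers of users, their positions, the powers and the thresholds are arbitrary. We also treat primary users that tolerate a given outage probability. Under standard complexity assumptions, the degree of the polynomial must depend on γ, and no such scheme exists for arbitrary gains.**

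***Index Terms*—Dynamic spectrum sharing, operation-time privacy, truthful auction, approximation scheme, differential privacy.**

## I. Introduction

Dynamic spectrum sharing lets secondary users (SUs) transmit on a channel of the primary users (PUs), provided that the total interference at each active PU stays below its threshold. The resulting assignments can reveal when a PU is operating, which is sensitive information for a radar or a government earth station.

Dong, Gong, Ma and Guo [1] addressed this problem with PriDSS. Their Theorems 3, 4 and 6 state that it is $(e-1)\varepsilon$-differentially private, that it is truthful in expectation, and that with high probability its welfare is at least

$$\frac{\tau}{\widehat I}\,OPT-O(\ln N).\tag{1}$$

Here $N$ is the number of SUs, $OPT$ is the non-private optimum, $\widehat I$ is the sum of the thresholds, and $\tau$ is the least total interference that one SU causes at the active PUs. A feasible set has at most $\widehat I/\tau$ members, so (1) never exceeds the largest bid. It can therefore be $N$ times smaller than what a private mechanism can achieve.

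We close this gap when the gains follow a planar path-loss law. This assumption covers the two-ray model simulated in [1], although the theorems of [1] do not need it. First, we identify the largest welfare $OPT^*$ compatible with privacy and with protection of the active PUs. Second, we prove that any set of SUs can be thinned slightly so that a simple certificate bounds the new interference by the old, at every PU simultaneously. Third, we optimize exactly over these certificates. For every fixed $\gamma>0$, the resulting scheme, QuadDSS, runs in polynomial time and has the following properties.

- *Perfect operation-time privacy:* Winners and payments are independent of the PUs' statuses, and no threshold is ever exceeded (Theorem 3).
- *Near-optimal social welfare:* The welfare is always at least $(1-\gamma)OPT^*$. If no SU exceeds a threshold on its own, it is also at least (1) without the additive loss (Theorem 4).
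- *Truthfulness:* The scheme is deterministic, and truthful bidding is a dominant strategy (Theorem 9).

Privacy is the easy part, and the main contribution is the welfare guarantee. We then allow outage probabilities. For PUs that take turns on the channel according to a known distribution, we obtain a near-optimal $\varepsilon$-private mechanism in time pseudo-polynomial in the bids (Theorem 12). The polynomials have very large degree, so the results are theoretical and we report no simulations.

Section II discusses earlier work, and Section III gives the model. Section IV identifies the benchmark. Section V presents QuadDSS, and Section VI analyzes it. Section VII treats outage and hardness, and Section VIII concludes.

## II. Related Works

On the privacy of PUs, Bahrak *et al.* [2] obscure operation times by padding and merging intervals. PriDSS [1] is the closest work to ours. The later schemes [3], [4] protect the locations of PUs.

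On optimization with private constraints, the algorithms of [5], [6] may violate some constraints. Muñoz Medina *et al.* [7] forbid violations and show that pure differential privacy then forces the most conservative feasible region. Lemma 1 is their observation in our setting.

On the selection problem, which is a multidimensional knapsack problem, Krysta, Telelis and Ventre [8] give a deterministic truthful approximation scheme for a constant number of constraints. Halldórsson and Mitra [9] study unweighted admission control with uniform power and $M$ protected links, where the admitted links also have signal requirements. Their ratio is $O(M)$, or constant when the optimum is large. Dai *et al.* [10] select wireless chargers under a radiation limit and compare with the optimum for a reduced limit. In link scheduling [11], a troublesome receiver can be discarded with its transmitter, whereas a PU cannot be discarded.

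On techniques, we borrow shifted quadtrees from Arora [12], and the removal of badly cut objects and odd-denominator shifts from [13], [14]. The aggregation of distant transmitters follows the fast multipole method [15]. Lemma 5 is inspired by quasi-uniform sampling [16], and Lemma 7 by padding according to local growth [17]. Truthfulness uses VCG payments over a fixed range [18]. The extreme likelihood ratios in Theorem 12 follow [19].

To our knowledge, no approximation scheme was known for the planar selection problem with unboundedly many PUs and exact thresholds, even without privacy or truthfulness.

## III. System and Adversary Model

### A. System Model

There are $M$ PUs and $N$ SUs sharing one channel. PU $m$ has location $y_m$, threshold $I_m>0$ and secret status $s_m\in\{0,1\}$, where 1 means active. SU $n$ bids $v_n\ge0$ and is served by its own base station, with known location $x_n$ and power $p_n>0$. These locations, called *sites*, are distinct points of the plane. All data are rational.

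The gain at distance $r$ is $\phi(r)>0$. We assume that, for constants $0<\beta\le\alpha$,

$$t^{-\alpha}\phi(r)\le\phi(tr)\le t^{-\beta}\phi(r)\qquad(r>0,\ t\ge1).\tag{2}$$

We may take $\alpha$ to be an integer, and we put $\phi(\infty)=0$. For computation, we assume that $\phi(r)$ is rational and computable in polynomial time whenever $r^2$ is rational. This covers free space ($r^{-2}$), the two-ray model ($r^{-4}$), and their dual-slope combination. Antenna factors that depend on one endpoint are absorbed into $p_n$ or $I_m$.

By (2), distinct points satisfy

$$\phi(|x-z|)\ge2^{-\alpha}\min\{\phi(|x-y|),\phi(|y-z|)\}.\tag{3}$$

For a set $S$ of SUs, write

$$a_n(y)=p_n\phi(|x_n-y|),\qquad \Phi_S(y)=\sum_{n\in S}a_n(y),\qquad v(S)=\sum_{n\in S}v_n .$$

The set $S$ *overloads* PU $m$ if $\Phi_S(y_m)>I_m$. It is *safe* if it overloads no PU.

### B. Adversary Model

The adversary knows every input except $s$ and observes all winners and payments.

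*Definition 1:* A mechanism is *$\varepsilon$-private* if, for all bids, changing one coordinate of $s$ changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. It is *perfectly private* if this holds with $\varepsilon=0$.

## IV. Secondary Users Selection and the Cost of Privacy

### A. Problem Formulation

The non-private optimum $OPT$ is the largest value of a set that overloads no active PU. Define also

$$OPT^*=\max\{v(S):S\text{ is safe}\}.$$

Given $o\in[0,1]^M$, a mechanism is *$o$-protective* if, on every input, each active PU $m$ is overloaded with probability at most $o_m$. The model of [1] has $o=0$, and we then simply say *protective*.

### B. An Idle PU Must Still Be Protected

*Lemma 1:* On every status vector, an $\varepsilon$-private, $o$-protective mechanism overloads PU $m$ with probability at most $e^\varepsilon o_m$. In particular, a protective $\varepsilon$-private mechanism outputs only safe sets, so its welfare is at most $OPT^*$.

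*Proof:* Set $s_m=1$ and apply Definition 1 to the event that PU $m$ is overloaded. ∎

Thus $OPT^*$ is the right benchmark. It can equal $OPT/N$, for instance when there is one idle PU and each of $N$ equal bidders uses up its whole threshold.

## V. Secondary Users Selection With Perfect Operation-Time Privacy

### A. Constants

Fix a rational $\gamma\in(0,1)$, and put $\rho=\gamma/110$ and $\eta=\rho4^{-\alpha}/304$. Choose integers $K\ge2$, $\lambda\ge3$ and $w\ge1$, and a power of two $B$, such that

$$\sum_{l\ge K/2}e^{-\rho l/8}\le\rho,\qquad(1+3/\lambda)^\alpha\le1+\eta,\qquad(\lambda+1)2^{-w}\le\rho,$$

$$50\lambda^24^\alpha\le\eta(1-2^{-\beta})(B-2^\alpha).\tag{4}$$

Let $\Lambda=2\lambda+1$, $K_1=2^{\alpha+1}K$ and $K_2=9K_1\Lambda^2+K$. These constants, and those hidden in $O(\cdot)$ below, depend only on $\gamma,\alpha,\beta$.

### B. Preprocessing

Rescale and translate so that the sites are at least 2 apart and lie in $[0,2^{H-2})^2$, rescaling the argument of $\phi$ accordingly. The integer $H$ is polynomial in the input size. Let $q$ be the least odd integer with $q\ge H/\rho$. For $\sigma\in\{0,\dots,q-1\}$, *shift $\sigma$* adds $2^{H-1}\sigma/q$ to both coordinates of every site.

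A *level-$k$ cell* is a half-open square of the grid of side $2^k$. The *tree* consists of the cells of levels $0,\dots,H$ that contain a site. Its root is $[0,2^H)^2$, and each leaf contains one site. The $i$th ancestor of $c$ is $c^{(i)}$.

The *index distance* of two cells of one level is the larger of their row and column differences. They are *near* if it is at most $\lambda$. They are *partners* if they are not near but their parents are. We use the following elementary facts.

- Near cells have near parents.
- Points in near level-$k$ cells are at most $2\lambda2^k$ apart. Level-$k$ cells that are not near are at least $\lambda2^k$ apart.
- Partners have index distance at most $\Lambda$, so a cell has at most $25\lambda^2$ partners.

If $c$ has level $k$, and $X$ is a point or a level-$k$ cell with $\operatorname{dist}(X,c)\ge\lambda2^k$, then the choice of $\lambda$ gives

$$\phi(|x-y|)\le\phi(\operatorname{dist}(X,c))\le(1+\eta)\phi(|x-y|)\qquad(x\in X,\ y\in c).\tag{5}$$

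A level-$k$ cell $c$ is *inner* if $k+w\ge H$, or if all grid cells near $c$ lie in $c^{(w)}$. Put $L=1+\lceil\log_2N\rceil$.

**Algorithm 1: Preprocessing for one shift.**

1. Let $N_i(n)$ be the number of base stations within distance $2^i$ of $x_n$.
2. For $0\le j<H$, find the least $i\ge0$ with $N_i(n)>N_{j+2}(n)/2$, and set
$$d_j(n)=j+2-i,\qquad\omega_j(n)=\frac1H+\frac{(3/4)^{d_j(n)}}L .$$
3. Declare $n$ a *survivor* if, for every $0\le j<H$, the point $x_n$ is farther than $\rho\,\omega_j(n)2^j$ from all level-$j$ grid lines.

A cell is *occupied* if it contains a survivor.

### C. Certificates

A *$b$-bit number* is either zero or $a2^z$, where $a,z$ are integers with $2^{b-1}\le a<2^b$ and $|z|\le Z$. Rounding up to such a number costs a factor of at most $1+2^{1-b}$. *Coarse* numbers use the least $b$ with $2^{1-b}\le\eta$. *Fine* numbers use the least $b$ with $(1+2^{1-b})^{H+1}\le1+\eta$.

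We take $Z$ large enough for the roundings in Lemma 8. Every nonzero quantity there is within a polynomial factor of some $p_nB^{-i}$ or $p_nB^{-i}\phi(r)$, with $0\le i\le H$ and $1\le r\le2^{H+1}$. A polynomial $Z$ therefore suffices, and there are polynomially many numbers of each kind.

*Definition 2:* A *certificate* consists of a shift and the following data for each tree cell $c$:

- a set $A(c)$ of at most $9K_1$ survivors located in $c$, said to be *admitted* at $c$, which is empty unless $c$ is inner;
- a set $E(c)$ of at most $K_2$ SUs, whose interference is tracked exactly;
- a fine number $G(c)$, which bounds background interference;
- if $c$ is occupied and is not the root, a fine number $\mu(c)$ and a coarse number $\nu(c)$, which bound admitted power.

The following conditions must hold at each tree cell $c$, where $k$ is its level.

**(C1)** If $c$ is occupied and is not the root, then

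$$\nu(c)\ge\mu(c)\ge\sum_{n\in A(c)}p_n+\sum_{c'\text{ occupied child of }c}\mu(c').$$

**(C2)** If $c$ is occupied and $k\le H-2$, then $\nu(c^{(1)})/B\le\nu(c)\le\nu(c^{(1)})$.

**(C3)** Let $C(c)=E(c^{(1)})\cup\bigcup_{c'\text{ near }c}A(c')$. Then $E(c)\subseteq C(c)$. Every $n\in C(c)\setminus E(c)$, said to be *evicted* at $c$, has $\operatorname{dist}(x_n,c)\ge\lambda2^k$. Moreover,

$$G(c)\ge G(c^{(1)})+\sum_{c'\text{ occupied partner of }c}\nu(c')\phi(\operatorname{dist}(c',c))+\sum_{n\text{ evicted at }c}p_n\phi(\operatorname{dist}(x_n,c)).\tag{6}$$

At the root, read $E(c^{(1)})=\emptyset$ and $G(c^{(1)})=0$.

The certificate's *winner set* is $W=\bigcup_cA(c)$. An SU cannot be evicted at a cell containing it, so $n\in W$ exactly when $n\in E(c)$ for the leaf $c$ containing $x_n$. The *certified interference* at PU $m$, whose leaf is $c$, is

$$u_m=G(c)+\sum_{n\in E(c)}a_n(y_m).$$

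### D. Selection and Payments

Let $\mathcal R$ be the family of winner sets of certificates with $u_m\le I_m$ for all $m$. It depends on neither the bids nor the statuses.

**Algorithm 2: QuadDSS.**

1. Run Algorithm 1 for every shift.
2. Find $W\in\mathcal R$ maximizing $v(W)$, using the dynamic program of Theorem 11.
3. Grant the channel to $W$, and charge SU $n$
$$\varrho_n=\max_{W'\in\mathcal R}v(W'\setminus\{n\})-v(W\setminus\{n\}).\tag{7}$$

## VI. Performance Analysis

### A. Perfect Operation-Time Privacy

*Lemma 2:* Every certificate satisfies $\Phi_W(y_m)\le u_m$ for all $m$.

*Proof:* Let $c_k$ be the level-$k$ cell containing $y_m$. For each $n\in W$, fix a cell $c'$ that admits it, and let $h$ be the level of $c'$.

If $c'$ is near $c_h$, then $n\in C(c_h)$. Either $n$ reaches $E(c_0)$, or it is evicted at some $c_k$. In both cases a term of its own contributes at least $a_n(y_m)$ to $u_m$.

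Otherwise, for some $k\ge h$, the level-$k$ cell containing $c'$ is a partner of $c_k$. By (C1), the value of $\nu$ at this partner is at least the total power admitted in its subtree. By (5), its term in (6) covers the interference of all those SUs. ∎

*Theorem 3:* QuadDSS always outputs a safe set. Its winners and payments, over any number of timeslots, are independent of the PUs' statuses.

*Proof:* Safety follows from Lemma 2. The algorithm never reads the statuses. ∎

### B. Near-Optimal Social Welfare

*Theorem 4:* In the model of Section III, the output of QuadDSS satisfies

$$v(W)\ge(1-\gamma)OPT^*.$$

Hence, on every input and for every finite $\varepsilon$, its welfare is at least $1-\gamma$ times that of any protective $\varepsilon$-private mechanism. If every singleton is safe, then also $v(W)\ge\max_nv_n\ge\tau\,OPT/\widehat I$.

The proof uses four lemmas. Fix an arbitrary set $S$ of SUs. For a PU location $y$, let $t(y)$ be the $K$th largest of the numbers $a_n(y)$ with $n\in S$, or zero if $|S|<K$. Define the *truncated interference*

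$$T(y)=\sum_{n\in S}\min\{a_n(y),t(y)\}.$$

We first free a fixed fraction of $T(y)$ at every PU. We then build a certificate whose errors fit into that slack.

*Lemma 5:* There is a random set $D\subseteq S$ such that $\Pr[n\in D]\le2\rho$ for each $n$, and every outcome satisfies

$$\Phi_D(y)\ge\tfrac14\rho\,4^{-\alpha}\,T(y)=76\eta\,T(y)\qquad\text{for all }y.$$

*Proof:* Order $S$ by nonincreasing power. For each $n$, list its predecessors $n'$ by nonincreasing $p_{n'}\phi(|x_{n'}-x_n|)$. Put each member of $S$ into $D_0$ independently with probability $\rho$.

Call $n$ *bad* if some prefix of its list, of length $l\ge K/2$, has fewer than $\rho l/2$ members in $D_0$. By the Chernoff bound, this has probability at most $\sum_{l\ge K/2}e^{-\rho l/8}\le\rho$. Let $D$ consist of $D_0$ and all bad SUs.

Fix $y$ and $0<t\le t(y)$. The set $F=\{n\in S:a_n(y)\ge t\}$ has at least $K$ members. We claim that

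$$|\{n\in D:a_n(y)\ge4^{-\alpha}t\}|\ge\rho|F|/4.\tag{8}$$

This is clear if the last $\lfloor|F|/2\rfloor$ members of $F$ are all bad. Otherwise some $n\in F$ is not bad and has at least $|F|/2$ predecessors in $F$.

Every predecessor $n'$ of $n$ satisfies $p_{n'}\phi(|x_n-y|)\ge t$. Consider the prefix of the list of $n$ defined by

$$p_{n'}\phi(|x_{n'}-x_n|)\ge2^{-\alpha}t .$$

By (3), it contains all predecessors of $n$ in $F$. Since $n$ is not bad, it contains at least $\rho|F|/4$ members of $D_0$. By (3) again, each of its members has $a_{n'}(y)\ge4^{-\alpha}t$. This proves (8).

Integrating (8) over $0<t\le t(y)$ gives $4^\alpha\Phi_D(y)\ge\rho T(y)/4$. ∎

Next we find the distance beyond which an SU need not be tracked exactly. For $n\in S$, let $R_n$ be the least $R$ such that

$$\sum_{n'\in S:\ |x_{n'}-x_n|\le R}\min\{p_{n'},p_n\}\ge K_1p_n,\tag{9}$$

with $R_n=\infty$ if there is none. A finite $R_n$ lies in $[2,2^{H-1})$, and we then put $h(n)=\lceil\log_2R_n\rceil$. Otherwise we put $h(n)=H$. Define

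$$r_n(y)=\max\{|x_n-y|,R_n\},\qquad b_n(y)=p_n\phi(r_n(y)).$$

*Lemma 6:* (a) A level-$k$ cell contains fewer than $9K_1$ members of $S$ with $h(n)\ge k$. (b) For every $y$, $\sum_{n\in S}b_n(y)\le2T(y)$.

*Proof:* (a) Such members have $R_n>2^{k-1}$. Divide the cell into nine equal squares, each of diameter less than $2^{k-1}$. If one square contained $K_1$ such members, the one of least power would satisfy (9) with $R=2^{k-1}$, a contradiction.

(b) We omit the argument $y$. If $R_n$ is finite, every $n'$ in (9) is within $2r_n$ of $y$. Hence

$$\sum_{n'\in S}\min\{a_{n'},b_n\}\ge2^{-\alpha}K_1b_n=2Kb_n .$$

Fewer than $K$ members have $a_{n'}>t(y)$, so the left side is at most $Kb_n+T$. Thus $b_n\le T/K$, which also holds when $R_n=\infty$. Use this bound for the members with $a_n>t(y)$, and use $b_n\le a_n$ for the others. ∎

*Lemma 7:* Let $n\in S$. Under a uniformly random shift, with probability at least $1-108\rho$, SU $n$ is a survivor and its level-$h(n)$ cell is inner.

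*Proof:* Let $j<H$. Since $q$ is odd, each shifted coordinate modulo $2^j$ is uniform on $q$ equally spaced values. So for $\theta\ge1/q$, the point $x_n$ is within $\theta2^j$ of a level-$j$ line with probability at most $2(2\theta+1/q)\le6\theta$. The numbers $\omega_j(n)$ and $h(n)$ do not depend on the shift.

If $d_j(n)=d$, then either $j=d-2$ or $N_{j+1-d}(n)\le N_{j+2}(n)/2$. The counts $N_i(n)$ are nondecreasing in $i$ and lie in $[1,N]$. The second case therefore occurs for at most $\log_2N$ values of $j$ in each residue class modulo $d+1$. So at most $(d+1)L$ levels have $d_j(n)=d$, and

$$\sum_j\omega_j(n)\le1+\sum_{d\ge0}(d+1)(3/4)^d=17 .$$

Since $\rho\,\omega_j(n)\ge1/q$, SU $n$ fails to survive with probability at most $102\rho$.

If its level-$h(n)$ cell is not inner, then $j=h(n)+w<H$, and $x_n$ is within $(\lambda+1)2^{h(n)}\le\rho2^j$ of a level-$j$ line. This has probability at most $6\rho$. ∎

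The next lemma is the central one. It involves neither bids nor thresholds.

*Lemma 8:* For every set $S$ there is a random certificate, with winner set $W\subseteq S$, such that $\Pr[n\in W]\ge1-\gamma$ for each $n\in S$, and every outcome satisfies

$$u_m\le\Phi_S(y_m)\qquad\text{for all }m.$$

*Proof:* Draw $D$ as in Lemma 5, and draw a uniform shift. Let $W$ consist of the survivors $n\in S\setminus D$ whose level-$h(n)$ cell is inner. Then $\Pr[n\in W]\ge1-110\rho=1-\gamma$.

*Construction.* Admit each $n\in W$ at its level-$h(n)$ cell. Lemma 6(a) bounds $|A(c)|$. Let $P(c)$ be the total power admitted in the subtree of $c$.

From the leaves upward, let $\mu(c)$ be the rightmost expression in (C1), rounded up to a fine number. Then $\mu(c)\le(1+\eta)P(c)$.

From the top downward, let $\nu(c)$ be the larger of the upward coarse rounding of $\mu(c)$ and $\nu(c^{(1)})/B$. The second term is omitted at level $H-1$. Since $\mu$ does not decrease toward the root, (C1) and (C2) hold. Also

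$$\nu(c)\le(1+\eta)^2\Big(P(c)+\sum_{i\ge1}B^{-i}P(c^{(i)})\Big).\tag{10}$$

Here and below, sums over ancestors exclude the root.

From the top downward, form $E(c)$ at level $k$ as follows. Keep all $n\in C(c)$ with $\operatorname{dist}(x_n,c)<\lambda2^k$. Of the others, keep the $K$ with the largest $p_n\phi(\operatorname{dist}(x_n,c))$, or all of them if there are fewer. Members of $C(c)$ have $h(n)\ge k$, and those of the first kind lie in the $\Lambda^2$ cells near $c$. So $|E(c)|\le K_2$ by Lemma 6(a).

Finally, let $G(c)$ be the right side of (6), rounded up to a fine number. This defines a certificate.

*Interference that is not tracked exactly.* Fix $y=y_m$, with cells $c_0,\dots,c_H$. Each $n\in W$ is of exactly one of three types.

1. Its admitting cell is not near $c_{h(n)}$. It is then counted in $P(c')$ for exactly one partner $c'$ of one $c_k$, and it belongs to no $C(c_k)$.
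2. It is evicted at exactly one $c_k$.
3. It belongs to $E(c_0)$.

SUs of types 2 and 3 are counted in $P(c')$ for no partner $c'$ of any $c_k$, because near cells have near parents.

For type 1 we have $|x_n-y|\ge\lambda2^{h(n)}\ge R_n$, so $a_n(y)=b_n(y)$. For type 2, by (5), each of the $K$ SUs preferred to $n$ causes interference at least $a_n(y)/2$ at $y$. Hence $a_n(y)\le2\min\{a_n(y),t(y)\}$. By Lemma 6(b), the total interference $X$ of types 1 and 2 at $y$ satisfies

$$X\le4T(y).\tag{11}$$

*Error from the ancestors in (10).* Define

$$Y=\sum_k\ \sum_{c'\text{ occupied partner of }c_k}\ \sum_{i\ge1}B^{-i}P(c'^{(i)})\,\phi(\lambda2^k).$$

Fix $n$ and $i\ge1$, and suppose that $n$ is counted in $P(c'^{(i)})$ for a partner $c'$ of $c_k$. Then $R_n\le2^{k+i}$, and $c'^{(i)}$ is near $c_{k+i}$. Hence $r_n(y)\le2\lambda2^{k+i}$.

By (2), the sum of $\phi(\lambda2^k)$ over all $k$ satisfying this inequality is at most $2^{\alpha(i+1)}\phi(r_n(y))/(1-2^{-\beta})$. Each $c_k$ has at most $25\lambda^2$ partners. Lemma 6(b) and (4) now give

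$$Y\le\frac{25\lambda^22^\alpha}{1-2^{-\beta}}\sum_{i\ge1}\Big(\frac{2^\alpha}B\Big)^i\sum_{n\in S}b_n(y)\le\eta\,T(y).\tag{12}$$

*Total error.* The roundings of $G$ cost a factor of at most $1+\eta$ in all. With (5) and (10), this gives $G(c_0)\le(1+\eta)^4(X+Y)$. Type 3 is counted exactly in $u_m$. Using $(1+\eta)^4\le1+15\eta\le16$, then (11), (12) and Lemma 5, we obtain

$$u_m\le\Phi_W(y)+15\eta X+16Y\le\Phi_W(y)+76\eta T(y)\le\Phi_W(y)+\Phi_D(y)\le\Phi_S(y).\qquad∎$$

*Proof of Theorem 4:* Apply Lemma 8 to a safe set of value $OPT^*$. Every resulting winner set belongs to $\mathcal R$, and its expected value is at least $(1-\gamma)OPT^*$. The maximum over $\mathcal R$ is at least this expectation. Lemma 1 gives the comparison with private mechanisms.

For the last claim, every SU $n$ survives some shift. Admit it at the root, keep it in every $E(c)$, and set all numbers to zero. This certificate has $u_m=a_n(y_m)$, so $\mathcal R$ contains every safe singleton. Finally, a set $S$ attaining $OPT$ has $\tau|S|\le\widehat I$, so $\tau\,OPT/\widehat I\le\max_nv_n$. ∎

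### C. Truthfulness

*Theorem 9:* In QuadDSS, truthful bidding is a dominant strategy. Losers pay nothing, and each winner pays between zero and its bid.

*Proof:* By (7), the utility of SU $n$ with true valuation $\bar v_n$ is

$$\bar v_n\mathbf 1[n\in W]+v(W\setminus\{n\})-\max_{W'\in\mathcal R}v(W'\setminus\{n\}).$$

Neither $\mathcal R$ nor the last term depends on its bid. Bidding $\bar v_n$ makes the algorithm maximize the sum of the first two terms over $\mathcal R$. The maximum in (7) lies between $v(W\setminus\{n\})$ and $v(W)$, which gives the bounds on payments. ∎

### D. Running Time

The *rim* of a non-root cell $Q$ consists of the occupied cells $c\subseteq Q$ that lie, at their own level, in one of the $\Lambda$ rows or columns closest to a side of $Q$. If it is nonempty, it is a subtree rooted at $Q$.

*Lemma 10:* Every rim has $O(L+\log H)$ cells.

*Proof:* Let $Q$ have level $j$, and let $S_d$ be the set of survivors in $Q$ with $d_j(n)\ge d$. We claim that $S_d$ has diameter at most $2^{j+3-d}$.

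Put $i=j+2-d$. The claim is trivial if $i\ge j$. Otherwise, two members more than $2^{i+1}$ apart have disjoint balls of radius $2^i$, and both balls lie within distance $2^{j+2}$ of either member. Hence

$$N_i(n)+N_i(n')\le\min\{N_{j+2}(n),N_{j+2}(n')\}.$$

This contradicts $N_i>N_{j+2}/2$ for both members, and proves the claim.

For each rim cell, choose a survivor $n$ in it. Let $k$ be the level of the cell and let $d=d_j(n)$. Survival implies $\Lambda2^k>\rho\,\omega_j(n)2^j$, so

$$2^{j-k}<\Lambda H/\rho\qquad\text{and}\qquad2^{j-k}<\Lambda L(4/3)^d/\rho.\tag{13}$$

If $d\ge j+3-k$, then $n$ lies in $S_{j+3-k}$, which meets at most four level-$k$ cells. By the first inequality in (13), this case accounts for $O(\log H)$ cells.

If $d<j+3-k$, then $S_d$ meets at most $2^{j+4-d-k}$ rows and as many columns of level $k$. It therefore meets at most $4\Lambda2^{j+4-d-k}$ rim cells of that level. Summing over the levels allowed by the second inequality in (13) gives at most $128\Lambda^2L(2/3)^d/\rho$. The sum over $d$ is $O(L)$. ∎

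*Theorem 11:* Fix $\gamma,\alpha,\beta$. Consider an objective that is a sum, over the leaves $c$, of polynomial-time computable functions of $(E(c),G(c))$ with values in $\mathbb Q\cup\{-\infty\}$. It can be maximized exactly over all certificates in polynomial time. In particular, QuadDSS runs in polynomial time.

*Proof:* Treat the $q$ shifts separately. The tree has at most $(N+M)(H+1)$ cells. Regard the data of Definition 2 as variables, omitting $A(c)$ when $c$ is not inner. Each variable has polynomially many values, and the conditions at one cell involve $O(1)$ variables.

Say that a variable is *shared by $Q$* if it occurs both in a condition at a cell of the subtree of $Q$ and in a condition elsewhere. The root shares nothing. For a cell $Q$ of level $j<H$, we construct a polynomial-size list containing the restriction of every certificate to the variables shared by $Q$.

A variable of $c$ occurs only at $c$, its parent, its children, and cells of the same level within index distance $\Lambda$. Only $A(c)$ and $\nu(c)$ occur at other cells of the same level. Hence $O(1)$ shared variables belong to levels $j$ and above.

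Now consider a shared variable of a cell $c$ of level $k<j$, and let $Q'$ be the level-$j$ ancestor of $c$. The variable must occur at a level-$k$ cell outside $Q'$, and $Q'$ is within index distance $\Lambda$ of $Q$. There are two cases.

- The variable is $A(c)$. Then $c$ is inner and is near a cell outside $Q'$, which forces $k+w>j$. There are $O(1)$ such cells.
- The variable is $\nu(c)$. Then $c$ belongs to the rim of $Q'$.

On each of these $O(1)$ rims, $\nu(Q')$ has polynomially many values. Given its parent's value, (C2) leaves $O(1)$ values for every other coarse number. By Lemma 10, the number of possibilities is a polynomial times $2^{O(L+\log H)}$, which is polynomial. Enumerating them, together with the $O(1)$ other shared variables, gives the list.

Process the tree from the leaves upward. For each entry in the list of $Q$, store the best assignment found that agrees with it and satisfies the conditions in the subtree of $Q$. To compute these, enumerate one entry for each child, together with values for the variables in the conditions at $Q$. Retain the combinations that agree on common variables, satisfy the conditions at $Q$, and restrict to an entry in the list of $Q$.

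A variable occurring both inside and outside a child's subtree is shared by that child, so the stored assignments combine consistently. Conversely, every certificate restricts to a list entry at every cell. By induction, the root obtains an optimal certificate.

For QuadDSS, the leaf of $x_n$ contributes $v_n\mathbf 1[n\in E(c)]$. The leaf of $y_m$ contributes $0$ if $u_m\le I_m$, and $-\infty$ otherwise. Each payment needs one further run, with $v_n=0$. ∎

## VII. Extensions and Limits

### A. Primary Users That Tolerate Outage

When $o\ne0$, a private mechanism can profit from reading the statuses. Part (b) below does so near-optimally under time division (TDMA), the arrangement of PUs suggested in [1]. There the only statuses are $0$ (all idle) and $m$ (only PU $m$ active), and Definition 1 compares $0$ with each $m$.

*Theorem 12:* In the model of Section III, fix $\gamma>0$ and let $o$ be rational.

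(a) For arbitrary statuses, there is a polynomial-time, perfectly private, $o$-protective mechanism with the following guarantee. For every $\varepsilon\ge0$ and every input, its expected welfare is at least $(1-\gamma)e^{-\varepsilon}$ times that of any $\varepsilon$-private, $o$-protective mechanism.

(b) Suppose that the TDMA status has a known rational distribution $\pi$, that $e^\varepsilon$ is rational, and that valuations and bids are integers. There is an $\varepsilon$-private, $o$-protective mechanism whose expected welfare under $\pi$ is at least $1-\gamma$ times that of any such mechanism. Its running time is polynomial in the input size and $\sum_nv_n$.

Both mechanisms are truthful in expectation. In (b), this expectation includes the status.

*Proof:* We use the following consequence of [20, Theorems 6.4.9 and 6.5.11]. Suppose that a rational polytope has vertices of polynomial encoding length and admits polynomial-time linear optimization. Then one can optimize over its intersection with explicitly given linear constraints, and write the optimum as a convex combination of the original vertices, in polynomial time.

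For a certificate, put $f_m=\mathbf 1[u_m>I_m]$. By Lemma 2, overloading PU $m$ implies $f_m=1$. For the certificate that Lemma 8 derives from $S$, $f_m=1$ implies that $S$ overloads PU $m$.

(a) Theorem 11 gives linear optimization over the convex hull of the vectors $(\mathbf 1_W,f)$. We can therefore find a distribution maximizing $\mathbb E\,v(W)$ subject to $\mathbb Ef_m\le o_m$ for all $m$. Sampling from it is $o$-protective and ignores the statuses.

For the comparison, let $S$ be the competitor's output with probability $e^{-\varepsilon}$, and empty otherwise. By Lemma 1, it overloads PU $m$ with probability at most $o_m$. Lemma 8 turns it into a feasible distribution and loses at most a factor $1-\gamma$.

(b) Pair a certificate with a vector $\ell\in\{e^{-\varepsilon},e^\varepsilon\}^M$. Among distributions on such pairs, maximize

$$\mathbb E\Big[\Big(\pi_0+\sum_m\pi_m\ell_m\Big)v(W)\Big]\quad\text{subject to}\quad\mathbb E\ell_m=1,\quad\mathbb E[\ell_mf_m]\le o_m\quad\text{for all }m.\tag{14}$$

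In status $0$, sample from the optimal distribution. In status $m$, first multiply the probability of each pair by $\ell_m$. This mechanism is $\varepsilon$-private and $o$-protective, and its expected welfare is the objective of (14).

To solve (14), take the convex hull of the vectors with coordinates $\mathbf 1_W$, $(\ell_m)$, $(\ell_mf_m)$ and $(\pi_0+\sum_m\pi_m\ell_m)v(W)$. Once $V=v(W)$ is fixed, a linear function of such a vector is a constant plus a sum over leaves, and each $\ell_m$ can be optimized at the leaf of $y_m$. Add the total bid of the subtree's winners as a table index in Theorem 11, and try every $V$. This gives linear optimization in the stated time.

For the comparison, apply Lemma 8 to the competitor's output. This step ignores the status, so it preserves privacy. The likelihood ratios of each resulting certificate, relative to status $0$, therefore form a point of $[e^{-\varepsilon},e^\varepsilon]^M$. Write this point as the mean of a random corner $\ell$. The resulting distribution of pairs in status $0$ is feasible for (14), and its objective is at least $1-\gamma$ times the competitor's welfare.

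*Payments.* In both parts, the vector $z$ of winning probabilities maximizes $\sum_nv_nz_n$ over a set that does not depend on the bids. The proof of Theorem 9 then gives truthful expected payments $\varrho_n\in[0,v_nz_n]$. Charge $\varrho_n/z_n$ when $n$ wins, and nothing if $z_n=0$. These charges depend only on the bids and the winner set, so privacy is preserved. ∎

### B. Limits of Further Improvement

*Proposition 13:* Consider deterministic algorithms that output a safe set.

(a) Unless FPT = W[1], none achieves $(1-\gamma)OPT^*$ for every $\gamma$ in time $f(\gamma)$ times a fixed polynomial, with $f$ computable. This holds even for $M=2$ and $\phi(r)=r^{-4}$.

(b) For arbitrary positive gains and any fixed $\xi>0$, none achieves $N^{\xi-1}OPT^*$ in polynomial time, unless P = NP.

*Proof:* (a) Kulik and Shachnai [21] prove this statement for two-dimensional knapsack. Take an instance with nonnegative integer sizes $z_{n,1},z_{n,2}$ and integer capacities. Place the PUs at $(0,0)$ and $(1,0)$, with thresholds equal to the capacities plus $1/2$.

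A station at $(x,0)$ with power $p$ causes interference $(px^{-4},p(1-x)^{-4})$. Any positive pair $(t_1,t_2)$ arises from $x=1/(1+(t_1/t_2)^{1/4})$ and $p=t_1x^4$. Aim at $t_i=z_{n,i}+1/(4N)$. Rational approximations of polynomial length give distinct sites with interference in $[z_{n,i},z_{n,i}+1/(2N)]$. The safe sets are then exactly the feasible knapsack sets.

(b) Given a graph, create an SU with bid 1 for each vertex and a PU with threshold $3/2$ for each edge. A vertex causes interference 1 at its incident edges and $1/(2N)$ at the others. The safe sets are exactly the independent sets. Approximating the largest independent set within $N^{1-\xi}$ is NP-hard [22]. ∎

## VIII. Conclusion

Under planar path loss, a truthful polynomial-time auction can hide operation time completely, respect every threshold, and come within any fixed factor $1-\gamma$ of the best protective private mechanism. Two questions remain open. The first is whether the scheme extends to three dimensions, where our rim count no longer gives a logarithmic bound. The second is whether Theorem 12(b) extends to PUs that are active simultaneously.
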